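# The Tensor Order of Shallow Invariant Graph Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Invariant networks with one hidden layer distinguish all graphs on $n$ nodes once their hidden tensors have large enough order. The required order was known only up to a constant factor. We show that it is $(1-o(1))n$ in general, and $(1-d^{-\Theta(1)})n$ on large $d$-regular graphs. The upper bound extends, with another constant, to graphs of bounded degree in which a fixed fraction of the nodes have degree other than two. It also implies that a regular graph of fixed degree is determined by its induced subgraphs on $(1-\varepsilon)n$ nodes. This proves Manvel's reconstruction conjecture for regular graphs of every fixed degree, and gives a completeness guarantee for the graphlet kernel.

## 1. Introduction

A model for graph-structured data should not depend on how the nodes are numbered, and should still tell different graphs apart. Invariant graph networks [13] pursue both goals by mapping the adjacency matrix to tensors indexed by $k$-tuples of nodes. The order $k$ governs their expressive power and their cost.

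Keriven and Peyré [6] proved that one hidden layer is enough for universality, and left the required order unquantified. Order $n-1$ suffices [19]. Comparison with the Weisfeiler–Leman hierarchy shows that order $\Omega(n)$ is needed [2, 4], but that comparison cannot give more than $0.15n+o(n)$ [20].

We determine the leading term, and show how it depends on the degree.

- Theorem 1 shows that order $n-O(n/\log n)$ is necessary on general graphs, even if an arbitrary function is applied to the pooled features.
- Theorem 2, our main result, shows that order $n-\lfloor n/d^{410}\rfloor$ identifies every $d$-regular graph with $d\ge3$. For $d\ge7$, the saving cannot exceed $n/(d-1)+O_d(1)$.
- Theorem 3 extends the upper bound to irregular graphs of bounded degree.

Sections 2 and 3 reduce the problem to counting subgraphs. Section 4 gives the lower bound and Section 5 the upper bounds. Section 6 treats graphlet kernels, and Section 7 discusses earlier work. Full proofs are in Appendix A.

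## 2. Notation

Graphs are finite, simple and undirected, and each node $v$ has a real attribute $a(v)$. Isomorphisms preserve attributes. A graph is *plain* if all attributes are zero. We write $e(G)$ for the number of edges and $\Gamma(v)$ for the neighbourhood of $v$. The matrix $\mathbf A_G$ has the attributes on its diagonal and the adjacencies elsewhere.

A *pattern* $P$ is a graph with an integer label $\lambda(x)$ at each node. An *embedding* of $P$ in a graph $X$ is an isomorphism $\phi$ from $P$ to an induced subgraph of $X$ such that $\deg_X\phi(x)=\lambda(x)$ for all $x$. The number of embeddings is $\operatorname{emb}(P,X)$. For $S\subseteq V(X)$, the pattern $X\langle S\rangle$ is the subgraph induced by $S$, labelled by the degrees in $X$.

The *deficiency* of $x$ is $\lambda(x)-\deg_P x$, and $x$ is *deficient* if this is positive. The total deficiency is $\partial(P)$. In every embedding, exactly $\partial(P)$ edges leave the image.

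For graphs with equally many nodes, $G\equiv_kH$ means that $\operatorname{emb}(P,G)=\operatorname{emb}(P,H)$ for all patterns with at most $k$ nodes. Already $G\equiv_1H$ forces equal multisets of (attribute, degree) pairs.

## 3. Invariant features

Fix a continuous, non-polynomial activation $\rho$.

**Definition 1.** A *feature of order $k$* is a map
$$f(G)=h\big(\rho(F(\mathbf A_G))\big),$$
where $F:\mathbb R^{n\times n}\to\mathbb R^{n^k}$ is affine and equivariant under node permutations, $\rho$ acts entrywise, and $h:\mathbb R^{n^k}\to\mathbb R$ is affine and invariant.

Let $\kappa(G)$ be the least $k\ge1$ such that every $n$-node graph $H\not\cong G$ differs from $G$ in some feature of order at most $k$. Let $\kappa(n)$ and $\kappa_d(n)$ be the maxima of $\kappa(G)$ over all $n$-node graphs and over the $d$-regular ones, respectively.

**Lemma 1.** *Let $1\le k\le n$. Two $n$-node graphs agree on all features of order at most $k$ if and only if $G\equiv_kH$. On any finite family of $n$-node graphs, $\operatorname{emb}(P,\cdot)$ is a linear combination of features of order $|V(P)|$.*

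The degree labels appear because an equivariant layer can compute row sums. If $\rho$ is real analytic, $f(G)-f(H)$ is analytic in the weights, so it vanishes either identically or on a null set. The results therefore also apply to untrained features whose weights are drawn from a density.

The networks of [6] only take linear combinations of features. For them, counting dimensions gives the exact order.

**Proposition 1.** *For all large $n$, the features of order at most $k$ span the invariant functions on plain $n$-node graphs if and only if $k\ge n-1$.*

Counting dimensions does not decide whether two graphs have identical features. That question governs networks with a nonlinear readout, and the rest of the paper addresses it.

## 4. A lower bound for general graphs

**Theorem 1.** *As $n\to\infty$,*
$$n-(1+o(1))\frac{n}{\log_2n}\le\kappa(n)\le n-1.$$
*The lower bound holds already for pairs of plain graphs.*

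The construction hides a parity in a long cable. Let $m\ge3$ and $t\ge1$. Take a plain graph $W$ with two disjoint lists of $m$ *ports*, named $(0,p)$ and $(t+1,p)$ for $p\in[m]$. Add *inner nodes* $(i,p)$ for $1\le i\le t$, and make each inner level $\{i\}\times[m]$ a clique.

Given $\pi=(\pi_0,\dots,\pi_t)\in S_m^{t+1}$, join $(i,p)$ to $(i+1,\pi_i(p))$ for $0\le i\le t$. Call the result $X_\pi$, and put $\operatorname{sgn}\pi=\prod_i\operatorname{sgn}\pi_i$. We call $W$ a *frame* if:

- **(F1)** every pair of even permutations of the two lists extends to an automorphism of $W$;
- **(F2)** every isomorphism $X_\pi\to X_{\pi'}$ preserves the set of inner nodes and maps each list onto itself by an even permutation.

**Lemma 2.** *If $W$ is a frame and $\operatorname{sgn}\pi\ne\operatorname{sgn}\pi'$, then $X_\pi\not\cong X_{\pi'}$, but $X_\pi\equiv_kX_{\pi'}$ for all $k<(m-1)t$. Both statements survive adding the same disjoint graph to each side.*

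Theorem 1 follows from a frame with $O(m2^m)$ nodes.

## 5. An upper bound for sparse graphs

**Theorem 2.** *Let $d\ge3$, let $n>d$, and let $dn$ be even. Then*
$$\kappa_d(n)\le n-\left\lfloor \frac{n}{d^{410}}\right\rfloor.$$
*If $d\ge7$, then also*
$$\kappa_d(n)\ge n-\frac{n}{d-1}-O_d(1),$$
*and this holds already for pairs of plain $d$-regular graphs.*

The exponent is not optimized. To prove the upper bound, we first pass to connected graphs.

Call $(G,H)$ an *$\ell$-confusable pair* if:

- $G$ and $H$ are connected and non-isomorphic, with equal multisets of (attribute, degree) pairs;
- for each $X\in\{G,H\}$ and each $D\subseteq V(X)$ with $|D|\ge\ell$, the pattern $X\langle V(X)\setminus D\rangle$ embeds in the other graph.

**Lemma 3.** *Let $1\le\ell\le n/2$. If non-isomorphic $n$-node graphs satisfy $G\equiv_{n-\ell}H$, then their largest components have more than $n-\ell$ nodes and form an $\ell$-confusable pair.*

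Fix such a pair. Let $\mathcal E(P)$ be the disjoint union of the embeddings of $P$ in $G$ and in $H$, and put $N(P)=|\mathcal E(P)|$. A pattern is *admissible* if it is nonempty, connected and has $N(P)>0$. A *$j$-extension* of $P$ is an admissible pattern with $j$ more nodes that contains $P$ as an induced subpattern.

**Definition 2.** Let $L\ge1$. An admissible pattern $P$ is:

- *$L$-stable* if $N(Q)\ge L^{-j}N(P)$ for every $j$ and every $j$-extension $Q$;
- *anchored* if the following holds for every embedding in $\mathcal E(P)$, with host $X$ and image $S$. Whenever $v\notin S$ has a neighbour in $S$, every neighbour of $v$ is within distance two of $S$ in $X-v$.

**Proposition 2.** *Suppose an $\ell$-confusable pair has degrees at most $\Delta$, where $\Delta\ge3$. If it has an $L$-stable anchored pattern with $s$ deficient nodes, then*
$$\ell>\frac{s}{L^6\Delta^{22}}.$$

Stability means that a local event occurring in one embedding occurs in a fixed fraction of all embeddings. Since balls are small, each node of $P$ then has only boundedly many nodes that are close to it in *any* embedding. We delete many nodes whose surroundings are never close to one another. The degree labels leave only one way to put them back.

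For regular graphs, we obtain $P$ by minimizing
$$N(P)\,L^{-\partial(P)/d},\qquad L=d^{64}.$$
The first factor enforces stability. The second keeps the boundary large and makes the pattern anchored. A different minimization handles irregular graphs.

**Theorem 3.** *For every $\Delta\ge3$ there is $\varepsilon>0$ with the following property. Let $G$ have $n$ nodes and maximum degree at most $\Delta$, and let $b$ be the number of its nodes of degree other than two.*

1. *If $b\ge2\log_2n$, then $\kappa(G)\le n-\lfloor\varepsilon b\rfloor$.*
2. *If $G$ is plain, then $\kappa(G)\le n-\lfloor\varepsilon\sqrt n\rfloor$ for every value of $b$.*

## 6. A complete kernel for regular graphs

The *$k$-deck* of a plain graph is the multiset of isomorphism types of its induced $k$-node subgraphs. It carries no degree labels. Up to normalization, it is the feature vector of the graphlet kernel [21], and it is the input of $k$-reconstruction networks [3].

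**Corollary 1.** *Let $d\ge3$ and $1\le\ell\le n/d^{410}$. Every plain $d$-regular graph on $n$ nodes is determined by its $(n-\ell)$-deck, among all plain $n$-node graphs. In particular, the feature map of the graphlet kernel of size $n-\ell$ is injective on these regular graphs.*

*Proof.* Put $k=n-\ell$, and let $H$ have the same $k$-deck as the $d$-regular graph $G$. Each set of $j\le k$ nodes lies in $\binom{n-j}{k-j}$ sets of $k$ nodes, so the $j$-decks also agree. The 2-deck and 3-deck determine $\sum_v\deg v$ and $\sum_v\binom{\deg v}{2}$. Hence $\sum_v(\deg_Hv-d)^2=0$, and all degree labels equal $d$. Thus $G\equiv_kH$. Lemma 1 and Theorem 2 give $G\cong H$. ∎

For $d\ge7$, the lower bound of Theorem 2 shows that the conclusion fails once $\ell\ge n/(d-1)+O_d(1)$.

## 7. Related work

Maron et al. [15] proved universality of deep invariant networks, together with a linear lower bound on the order for the alternating group. Maehara and NT [12] related the order to the size of counted subgraphs. Lemma 1 is a routine statement of that kind. Deep networks simulate the Weisfeiler–Leman tests [14], so order $0.15n+o(n)$ lets them distinguish all graphs [20]. Theorem 1 therefore separates one hidden layer from many.

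Manvel [16] conjectured that, for every $\ell$, all large graphs are determined by their $(n-\ell)$-decks. Nýdl [17] showed that no fixed fraction of $n$ below one works for all graphs. His theorem is the precursor of Theorem 1, without degree labels. Our examples also match the labels, and can be taken regular of any degree $d\ge7$. Their ingredients are classical: hidden parities, as in [2], and graphs with prescribed automorphism groups, as in the work of Frucht and of Liebeck [11].

Spinoza and West [22] settled reconstruction from smaller decks for maximum degree two. Mohar asked whether regular graphs are determined by their $(n-2)$-decks, and Kostochka, Nahvi, West and Zirlin [7] proved this for degree three. To our knowledge, Manvel's conjecture was open for cubic graphs with $\ell=3$ and for 4-regular graphs with $\ell=2$; see the survey [8]. Corollary 1 proves it for every fixed degree, with $\ell$ linear in $n$. It also answers Mohar's question for $3\le d\le(n/2)^{1/410}$.

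Counting the embeddings of a spanning subgraph is a standard tool in edge reconstruction; see, for example, [18]. Passing to a rare extension is familiar from the construction of teaching sets [9]. The new step is to use stability to find nodes that remain far apart in every embedding.

## 8. Conclusions and future work

One hidden layer needs order $(1-o(1))n$ on general graphs. On large $d$-regular graphs, the fraction of nodes that can be saved is polynomial in $1/d$.

Three questions remain open. We do not determine the lower-order term of $\kappa(n)$. We locate the exponent for regular graphs only between 1 and 410. Finally, for plain graphs of bounded degree in which almost all nodes have degree two, we guarantee a saving of order $\sqrt n$ but not a linear one.

## A. Proofs

We use three published results.

- **(R1)** For continuous non-polynomial $\rho$, the span of the functions $z\mapsto\rho(\langle w,z\rangle+c)$ is dense in the continuous functions on any compact subset of Euclidean space [10]. In particular, it contains every function on a finite set.
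- **(R2)** The number $g_n$ of isomorphism types of plain $n$-node graphs is $(1+o(1))2^{\binom n2}/n!$ [5].
- **(R3)** A connected graph on at least two nodes, $b$ of which have degree other than two, has a spanning tree with at least $b/4$ leaves [1].

### A.1 Proof of Lemma 1

**1)** Fix a tuple $\mathbf i$ whose set of entries is $I$. The affine functional $F(\mathbf A)_{\mathbf i}$ is invariant under all permutations fixing $I$ pointwise. For symmetric $\mathbf A$, it is therefore an affine function of
$$A_{uv}\ \ (u,v\in I),\qquad \sum_{w\notin I}A_{uw}\ \ (u\in I),\qquad \sum_{w\notin I}A_{ww},\qquad \sum_{\substack{w,w'\notin I\\ w\ne w'}}A_{ww'}.$$
These quantities are determined by the pattern $G\langle I\rangle$, ordered as in $\mathbf i$, together with $e(G)$ and the sum of all attributes. The coefficients depend only on which entries of $\mathbf i$ coincide. So does the weight that $h$ gives to $\mathbf i$. Summing over $\mathbf i$ shows that $G\equiv_kH$ implies $f(G)=f(H)$.

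**2)** For a $j$-tuple $\mathbf i$, let $z_{\mathbf i}$ list the entries $A_{i_pi_q}$ and the degrees $\sum_{w\ne i_p}A_{i_pw}$. The map $\mathbf A\mapsto(\langle w,z_{\mathbf i}\rangle+c)_{\mathbf i}$ is affine and equivariant. Hence the sum of $\rho(\langle w,z_{\mathbf i}\rangle+c)$ over tuples with distinct entries is a feature of order $j$.

A finite family of graphs produces finitely many vectors $z_{\mathbf i}$. By (R1), a linear combination of these features counts the tuples with any prescribed vector. This gives $\operatorname{emb}(P,\cdot)$ for every $j$-node pattern. Taking the family $\{G,H\}$ proves the converse implication. ∎

### A.2 Proof of Proposition 1

**1)** If $P=G\langle V(G)\setminus\{v\}\rangle$ embeds in a plain $n$-node graph, the remaining node is adjacent to exactly the deficient nodes. So $\operatorname{emb}(P,\cdot)$ is a nonzero multiple of the indicator of the isomorphism type of $G$. By Lemma 1, order $n-1$ suffices.

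**2)** By step 1 of A.1, each feature of order at most $n-2$ is a linear combination of functions
$$G\mapsto\operatorname{emb}(P,G)\,\mathbf 1[e(G)=e_0],\qquad |V(P)|\le n-2.$$
Patterns with exactly $n-2$ nodes suffice. Indeed, if $P$ has $j$ nodes, then $(n-j)\operatorname{emb}(P,\cdot)$ is a sum of counts of patterns with one more node.

At most $3^{n-2}g_{n-2}$ patterns on $n-2$ nodes occur, and each allows at most two values of $e_0$. By (R2),
$$2\cdot3^{n-2}g_{n-2}/g_n=O\big(n^2(3/4)^n\big).$$
So the span has dimension less than $g_n$ for large $n$. ∎

### A.3 Proof of Lemma 2

**1)** Suppose that $\operatorname{sgn}\pi=\operatorname{sgn}\pi'$. Put $\alpha_0=\mathrm{id}$ and $\alpha_{i+1}=\pi'_i\alpha_i\pi_i^{-1}$. Then $\alpha_{t+1}$ is even. Applying $\alpha_i$ on level $i$ and using (F1) gives $X_\pi\cong X_{\pi'}$.

**2)** Conversely, by (F2), an isomorphism preserves level $0$ and the set of inner nodes. Within their union, level $i$ consists of the nodes at distance $i$ from level $0$. The isomorphism therefore acts on each level by a permutation $\alpha_i$, with $\pi'_i\alpha_i=\alpha_{i+1}\pi_i$. Both $\alpha_0$ and $\alpha_{t+1}$ are even, so multiplying signs gives $\operatorname{sgn}\pi=\operatorname{sgn}\pi'$.

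**3)** Let $P$ have fewer than $(m-1)t$ nodes, and fix an injection $\phi$ into the common node set of the graphs $X_\pi$. Some inner level contains two nodes $(i,p),(i,q)$ outside its image.

Replacing $\pi_i$ by $\pi_i\circ(p\,q)$ is an involution that reverses $\operatorname{sgn}\pi$. It changes no degree and no edge inside the image. Hence it does not affect whether $\phi$ is an embedding. Summing over $\phi$ gives
$$\sum_\pi\operatorname{sgn}(\pi)\operatorname{emb}(P,X_\pi)=0.$$
Each sign occurs equally often, and by step 1 the count depends only on the sign. So the two counts are equal.

Step 3 is unchanged by adding a disjoint graph. Non-isomorphism is preserved by cancelling equal components. ∎

### A.4 Proof of Theorem 1

**1)** Suppose $G\equiv_{n-1}H$. An embedding of $G\langle V(G)\setminus\{v\}\rangle$ in $H$ determines the neighbours of the remaining node. The equality of attribute sums determines its attribute. Thus $\kappa(n)\le n-1$.

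**2)** Let $e_1,\dots,e_m$ be the standard basis of $\mathbb R^m$. For $I\subseteq[m]$, let $e_I$ be the exterior product of the $e_p$, $p\in I$, in increasing order. Define a graph $C$ on $m$ ports and the $2^{m+1}$ elements $\pm e_I$.

Join $\pm e_I$ to the ports in $I$. Join $x$ to $x\wedge e_p$ whenever the latter is nonzero. Give the ports one colour, give $e_\emptyset$ and $e_{[m]}$ a colour each, and colour the other nodes by $|I|$. Number the colours from $1$ to $m+4$.

An even permutation acts on the exterior algebra and fixes $e_\emptyset$ and $e_{[m]}$. It therefore gives a colour-preserving automorphism of $C$.

Conversely, let a colour-preserving automorphism induce $\alpha$ on the ports. By induction on $j$, it sends $e_1\wedge\dots\wedge e_j$ to $e_{\alpha(1)}\wedge\dots\wedge e_{\alpha(j)}$. This is because the latter is the only neighbour of the preceding image that is adjacent to exactly the required ports. Taking $j=m$ shows that $\alpha$ is even.

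**3)** Take two copies of $C$. Attach $c$ leaves to every node of colour $c$ in the first copy, and $c+m+4$ leaves in the second. The resulting plain graph satisfies (F1).

The attached leaves are the only nodes of degree one in $X_\pi$. Their numbers identify the inner nodes, the two copies and the colours. So step 2 gives (F2).

**4)** Put $m=\lfloor\log_2n-3\log_2\log_2n\rfloor$. The frame has $O(m2^m)=O(n/\log^2n)$ nodes. Take $t$ as large as possible subject to using at most $n$ nodes, and pad with isolated nodes. Lemmas 1 and 2 give
$$\kappa(n)\ge(m-1)t=n-\frac nm-O\!\left(\frac n{\log^2n}\right).\qquad∎$$

### A.5 Proof of Lemma 3

**1)** Put $k=n-\ell$, and call a component *small* if it has at most $k$ nodes. A connected pattern without deficient nodes can only embed onto a whole component. Therefore $G$ and $H$ have the same small components, with multiplicity.

What remains of the two graphs is non-isomorphic, hence nonempty, and has equal multisets of (attribute, degree) pairs. Since $k\ge n/2$, it is a single component on each side.

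**2)** Delete at least $\ell$ nodes from one large component. The pattern on all remaining nodes has at most $k$ nodes, so it embeds in the other graph. The original small components map onto distinct small components and exhaust them. The rest of the pattern must therefore map into the large component. ∎

### A.6 Proof of Proposition 2

**1) Possible extensions are frequent.** Let $Q$ be a $j$-extension of $P$. Order its new nodes so that each is adjacent to $P$ or to an earlier new node. This shows that an embedding of $P$ extends to $Q$ in at most $\Delta^j$ ways. By stability, the fraction of $\mathcal E(P)$ that extends to $Q$ is at least
$$(L\Delta)^{-j}.\tag{1}$$

**2) Few pairs can be close.** Call $x,y\in V(P)$ *linked* if some embedding in $\mathcal E(P)$ puts them at distance at most six in its host. We allow $x=y$.

Adding the nodes of such a path gives an extension with at most five new nodes. By (1), a linked pair is at distance at most six in at least a fraction $(L\Delta)^{-5}$ of the embeddings. A ball of radius six has at most $\Delta^7$ nodes. Averaging over $\mathcal E(P)$ shows that each $x$ is linked to at most
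$$L^5\Delta^{12}\tag{2}$$
nodes.

**3) Choosing an embedding.** For a deficient node $x$, let $a^*(x)$ be the largest attribute of a neighbour of $\phi(x)$ outside the image of $\phi$, over all $\phi\in\mathcal E(P)$. By (1) with $j=1$, at least a fraction $(L\Delta)^{-1}$ of the embeddings attain this maximum.

Hence some embedding attains it for at least $s/(L\Delta)$ deficient nodes. Fix this embedding. Let $X$ be its host, and identify $V(P)$ with its image $S$.

An outside node is adjacent to at most $\Delta$ nodes of $S$. So there is a set $U\subseteq V(X)\setminus S$ with $|U|\ge s/(L\Delta^2)$ such that each $v\in U$ has a neighbour $x_v\in S$ satisfying
$$a(v)=a^*(x_v).\tag{3}$$

**4) Choosing the nodes to delete.** For $v\in U$, let $B(v)$ be the set of nodes of $S$ within distance three of $v$ in $X$. Say that $v$ and $v'$ *clash* if a node of $B(v)$ is linked to a node of $B(v')$.

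A ball of radius three has at most $\Delta^4$ nodes. By (2), each node of $U$ clashes with at most $L^5\Delta^{20}$ nodes, including itself. Greedy selection gives $D\subseteq U$ with no clash between distinct members and
$$|D|\ge\frac{s}{L^6\Delta^{22}}.\tag{4}$$

Distinct $v,v'\in D$ are at distance at least five, since otherwise $x_v$ and $x_{v'}$ would be linked. In particular, $D$ is independent and its members have disjoint neighbourhoods.

Let $v\in D$ and $w\in\Gamma(v)$. Since $P$ is anchored, a path of length at most two in $X-v$ joins $w$ to some $y_w\in S$. This path stays within distance three of $v$. Hence it avoids all of $D$, and $y_w\in B(v)$.

**5) Restoring the edges.** Suppose that $|D|\ge\ell$. Then there is an embedding $\theta$ of $P'=X\langle V(X)\setminus D\rangle$ in the other graph $Y$. Let $D'$ be the complement of its image, so that $|D'|=|D|$. Note that $\theta|_S\in\mathcal E(P)$.

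Since $D$ is independent,
$$e(Y)=e(X)=e(P')+\partial(P').$$
Therefore $D'$ is independent too.

The deficient nodes of $P'$ form the set $Z=\bigsqcup_{v\in D}\Gamma(v)$, and each has deficiency one. So the neighbourhoods of the nodes of $D'$ partition $\theta(Z)$. All $|D|$ parts are nonempty because $Y$ is connected.

Suppose one part contains $\theta(w)$ and $\theta(w')$, where $w\in\Gamma(v)$, $w'\in\Gamma(v')$ and $v\ne v'$. The paths of step 4 lie in $P'$, so
$$\operatorname{dist}_Y\big(\theta(y_w),\theta(y_{w'})\big)\le2+2+2.$$
Then $y_w$ and $y_{w'}$ are linked, so $v$ and $v'$ clash. This is impossible.

The partition therefore refines $\{\theta(\Gamma(v)):v\in D\}$. Both partitions have $|D|$ parts, so they coincide. Extend $\theta$ by sending $v\in D$ to the node of $D'$ with neighbourhood $\theta(\Gamma(v))$. The result is a bijection that preserves adjacency and non-adjacency.

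**6) Restoring the attributes.** For $v\in D$, the node $\theta(v)$ is a neighbour of $\theta(x_v)$ outside $\theta(S)$. By the definition of $a^*$ and (3),
$$a(\theta(v))\le a^*(x_v)=a(v).$$
The two graphs have equal attribute sums, and $\theta$ preserves attributes outside $D$. All these inequalities are therefore equalities.

Thus $X\cong Y$, a contradiction. Hence $|D|<\ell$, and (4) gives the claim. ∎

### A.7 Proof of Theorem 2

*Upper bound.* Consider a $d$-regular $\ell$-confusable pair $(G,H)$ with $n'$ nodes in each graph. Put $L=d^{64}$. Among the finitely many admissible patterns, choose $P$ minimizing
$$\Phi(P)=N(P)\,L^{-\partial(P)/d}.$$

**1) The boundary is large.** Embedding a pattern along a spanning tree shows that every admissible $Q$ satisfies
$$N(Q)\le2n'd^{\,n'-1}\le d^{2n'}=L^{n'/32}.$$

By (R3), $G$ has a spanning tree with at least $n'/4$ leaves. Let $S_0$ contain all its non-leaves, and each leaf independently with probability $1/2$. This set is nonempty and connected. At least $dn'/8$ edges of $G$ touch a leaf, and each of them leaves $S_0$ with probability $1/2$. Some outcome therefore gives an admissible pattern $P_0$ with $\partial(P_0)\ge dn'/16$.

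Since $N(P)\ge1$,
$$L^{-\partial(P)/d}\le\Phi(P)\le\Phi(P_0)\le L^{-n'/32}.$$
Hence $\partial(P)\ge dn'/32$, and $P$ has at least $n'/32$ deficient nodes.

**2) The pattern is stable.** A $j$-extension $Q$ has $\partial(Q)\ge\partial(P)-jd$. So $\Phi(Q)\ge\Phi(P)$ gives $N(Q)\ge L^{-j}N(P)$.

**3) The pattern is anchored.** Suppose the condition fails in a host $X$ with image $S$, at a node $v$ and its neighbour $w$. Choose $w'\in\Gamma(w)\setminus\{v\}$. Neither $w$ nor $w'$ lies in $S$ or has a neighbour in $S$.

Put $T=\{v,w,w'\}$. Since $v$ has a neighbour in $S$, the pattern $Q=X\langle S\cup T\rangle$ is a 3-extension of $P$. Every edge inside $T$ or between $T$ and $S$ either touches $v$ or is $ww'$. There are at most $d+1$ such edges, so
$$\partial(Q)\ge\partial(P)+3d-2(d+1)\ge\partial(P)+d/3.$$
Also $N(Q)\le d^3N(P)$. Therefore $\Phi(Q)\le d^3L^{-1/3}\Phi(P)<\Phi(P)$, a contradiction.

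**4) Conclusion.** Proposition 2 now gives
$$\ell>\frac{n'}{32\,d^{406}}.\tag{5}$$

Let $\ell=\lfloor n/d^{410}\rfloor$. There is nothing to prove if $\ell=0$. Otherwise, if $\kappa_d(n)>n-\ell$, Lemmas 1 and 3 give a $d$-regular $\ell$-confusable pair with $n'>n/2$. Since $d^4>64$, inequality (5) yields $\ell>n/d^{410}$, a contradiction.

*Lower bound.* Put $m=d-1\ge6$. We construct a frame for which every $X_\pi$ is $d$-regular.

**5) A coloured graph of small degree.** Take the sequences of distinct elements of $[m]$ with lengths $1,\dots,m-2$. Join each sequence to its one-term extensions, and colour it by its length. The sequences of length one are the ports.

A sequence of length $m-2$ equals $(g(1),\dots,g(m-2))$ for a unique $g$ in the alternating group $A_m$. Identify it with $g$. Fix two generators $\sigma_1,\sigma_2$ of $A_m$. For each $g$ and each $i\in\{1,2\}$, add a path of length three from $g$ to $g\sigma_i$. Its two new nodes receive the colours $(i,1)$ and $(i,2)$, in this order.

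The resulting graph $C$ is connected and triangle-free. It has $m+2$ colours and maximum degree at most $m-1=d-2$. Left multiplication by $A_m$ gives colour-preserving automorphisms.

Conversely, a colour-preserving automorphism $\alpha$ satisfies $\alpha(g\sigma_i)=\alpha(g)\sigma_i$, so $\alpha(g)=\alpha(\mathrm{id})g$. The port that is a prefix of $g$ is $g(1)$. Hence the ports are permuted by $\alpha(\mathrm{id})$, which is even.

**6) Making the graph regular.** At each end of the cable, place two copies $C^0,C^1$ of $C$ and a hub. The ports of $C^0$ attach to the cable, and those of $C^1$ are joined to the hub. Join the two hubs to each other.

The hubs and the inner nodes now have degree $d$. The two copies $x^0,x^1$ of any node of $C$ have equal degree, at most $d-1$.

A *chain of length $c$* consists of $c$ copies of $K_{d+1}$, the $j$-th missing one edge $u_jv_j$, together with the edges $v_ju_{j+1}$. It is attached to $x^0,x^1$ by the edges $x^0u_1$ and $v_cx^1$. Attach new chains to each pair $x^0,x^1$ until both nodes have degree $d$. Use one length for each combination of colour and cable end, with distinct lengths for distinct combinations.

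Every pair receives at least one chain. After the colours are discarded, $X_\pi$ is plain and $d$-regular.

**7) The frame conditions.** At either end, an even permutation acts on both copies of $C$, fixes the hub and carries the chains along. This gives (F1).

The chain nodes are exactly the nodes lying in a $K_d$. The inner nodes are exactly the remaining nodes lying in a triangle. Among the rest, the hubs are the nodes adjacent to no chain, and chain lengths identify the colour and end of every other node.

Removing chains, inner nodes and hubs leaves the four copies of $C$. At each end, $C^0$ is the copy adjacent to the inner nodes. An isomorphism therefore restricts to a colour-preserving automorphism of each $C^0$, and step 5 gives (F2).

**8) Size.** The number $c_d$ of nodes in the frame depends only on $d$. For large $n$, take the largest $t$ with $r=n-mt-c_d\ge d+1$. Then $r<2d$. Also $dr$ is even, because $dn$ is even and $X_\pi$ is $d$-regular. Add a $d$-regular graph on $r$ nodes to both sides. Lemmas 1 and 2 give
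$$\kappa_d(n)\ge(m-1)t=n-\frac n{d-1}-O_d(1).\qquad∎$$

### A.8 Proof of Theorem 3

Consider first an $\ell$-confusable pair $(G,H)$ with degrees at most $\Delta$. Suppose each graph has $n'\ge3$ nodes, of which $b'\ge\log_2n'$ have degree other than two.

**1) Counting embeddings.** Embed an admissible pattern $Q$ along a rooted spanning tree. The root has at most $2n'$ images. The children of a node with label other than two can be placed in at most $\Delta!$ ways, and there are at most $b'$ such nodes. A node with label two allows at most one placement, or two if it is the root. Thus
$$N(Q)\le4n'(\Delta!)^{b'}\le(8\cdot\Delta!)^{b'}\le\Delta^{2\Delta b'}.$$

**2) Covering patterns.** Call an admissible $Q$ *covering* if $e(Q)+\partial(Q)=e(G)$. This holds exactly when the complement of the image is independent in one embedding, and then it is independent in all of them. Covering patterns are anchored, and their extensions are covering.

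By (R3), $G$ has a spanning tree with at least $b'/4$ leaves. These contain a set $R$ that is independent in $G$, with $|R|\ge b'/(4(\Delta+1))\ge b'/(6\Delta)$. The pattern $G\langle V(G)\setminus R\rangle$ is covering.

**3) Minimization.** Put $L=\Delta^{24\Delta^2}$, and choose a covering $P$ minimizing $N(P)L^{|V(P)|}$. By minimality, $P$ is $L$-stable. Comparison with the pattern of step 2 gives
$$L^{|V(P)|}\le\Delta^{2\Delta b'}L^{n'-|R|},$$
so $n'-|V(P)|\ge b'/(12\Delta)$.

Every outside node has a neighbour in the image, so $P$ has at least $b'/(12\Delta^2)$ deficient nodes. Proposition 2 gives
$$\ell>2\varepsilon b',\qquad\text{where }\varepsilon=\frac1{24L^6\Delta^{24}}.\tag{6}$$

**4) The first statement.** Let $\ell=\lfloor\varepsilon b\rfloor$. We may assume $\ell\ge1$. If the statement fails, Lemmas 1 and 3 give an $\ell$-confusable pair with $n'>n-\ell\ge3$ and
$$b'\ge b-\ell\ge b/2\ge\log_2n'.$$
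Then (6) gives $\ell>\varepsilon b$, a contradiction.

**5) The second statement.** Let $\ell=\lfloor\varepsilon\sqrt n\rfloor$. We may again assume $\ell\ge1$, so that $n\ge\varepsilon^{-2}$ and $\sqrt n\ge2\log_2n$. If $b\ge\sqrt n$, the first statement applies.

Otherwise, a failure gives a plain $\ell$-confusable pair with at least $n-\ell-b\ge n/2$ nodes of degree two in each graph. The graphs are not cycles, since they are non-isomorphic. So the nodes of degree two induce disjoint paths. Each path sends two edges to other nodes, so there are at most $\Delta b/2$ paths. One of them has a node set $D$ with $|D|\ge\sqrt n/\Delta\ge\ell$.

Delete $D$ and embed the remaining pattern in the other graph. The degree sequences agree, so the $|D|$ nodes outside the image all have degree two. Exactly two edges leave them, and the host is connected. They therefore form a single path, whose ends attach as the deficiencies prescribe. The embedding extends to an isomorphism, a contradiction. ∎
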